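# Face-OIC: Correcting the Optimizer's Curse by Counting Ties, without Smoothness or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimizer's Information Criterion (OIC) of Iyengar, Lam and Wang corrects the optimistic bias of a data-driven decision from a single solve. It needs derivatives and an invertible Hessian, so it excludes the linear, discrete and degenerate problems in which the bias is largest. We show that one formula covers all of these. Slightly randomize the sample weights, add a quadratic robustness penalty of strength $\gamma$, and let $k$ be the dimension of the optimal face. The correction is $k/(n\gamma)$. For every bounded cost with polynomial covering numbers and every distribution, its mean equals the optimistic bias of ordinary sample average approximation, up to a factor $1+o(1)$ and an additive $\tilde O(1/n)$. For the robustified decision itself, the remaining bias is $\tilde O(1/n)$, which is optimal. Both results follow from a version of Stone's theorem that holds on every dataset: averaged over the weights, the count reproduces leave-one-out cross-validation within $\tilde O(1/n)$.

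## 1. Introduction

Consider minimizing $Z(x)=\mathbb E_P[h(x;\xi)]$ over $x\in\mathcal X$, given i.i.d. observations $\xi_1,\dots,\xi_n$ from an unknown $P$. Sample average approximation (SAA) returns a minimizer $\hat x$ of $\hat Z_n(x)=\frac1n\sum_i h(x;\xi_i)$. Its expected true cost and its optimistic bias are

$$A=\mathbb E Z(\hat x),\qquad \omega_n=A-\mathbb E\hat Z_n(\hat x)\ge0 .$$

The bias $\omega_n$ is the Optimizer's Curse (Smith and Winkler 2006). For a well-specified likelihood it is, to first order, the number of parameters divided by $n$ (Akaike 1974). Iyengar, Lam and Wang (2023), henceforth ILW, extend this calculation to smooth decision problems. Their OIC adds up the influence of each observation on its own cost, and has bias $o(1/n)$.

Smoothness matters here. Take two actions with costs $(1\pm\xi)/2$, where $\xi$ is uniform on $[-1,1]$. An infinitesimal change in the sample weights almost surely leaves the decision unchanged, so every influence is zero. Yet $\omega_n\sim(6\pi n)^{-1/2}$, far above the order $1/n$ of smooth problems. Linear programs with nearly tied vertices, integer programs and threshold policies share this difficulty: their bias comes from jumps of the solution. ILW list nonsmooth and degenerate problems as outside their scope, and note the difficulty of evaluating linear programs without re-solving them.

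### 1.1. Our Contributions

We give a single-solve criterion, *Face-OIC*, that assumes no continuity, convexity, uniqueness, margin condition or density. A small robustness penalty turns each jump into a short move along a face of the set of attainable cost vectors. The dimension of that face takes the place of Akaike's parameter count.

1. **A bias formula for SAA** (Theorem 1). The curse is the expected face dimension divided by $n\gamma$, up to a vanishing relative error and an additive $\tilde O(1/n)$. One tuning works for all distributions. For Lipschitz costs with quadratic growth, Face-OIC has bias $o(1/n)$, as OIC does, without any differentiability (Corollary 1).
2. **Optimal bias for robust decisions** (Theorem 2). At the usual $1/n$ scale of the robustness radius, the correction lowers the worst-case bias from order $n^{-1/2}$ to $\tilde O(1/n)$.
3. **Agreement with cross-validation on every dataset** (Theorem 3). This extends the equivalence of Stone (1977) to problems that have no Taylor expansion.

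### 1.2. Comparison of Face-OIC with Benchmark Approaches

The table compares Face-OIC with OIC and leave-one-out cross-validation (LOOCV). Section 4 discusses more specialized methods.

| | LOOCV | OIC | Face-OIC |
|---|---|---|---|
| Optimization problems solved | $n$ | 1 | 1 (convexified) |
| Explicit bias formula | no | yes | yes |
| Linear programs with near ties | yes | no | yes |
| Discrete or discontinuous problems | yes | no | yes |
| Training loss different from the cost | yes | yes | no |

**Notation.** $C$ and $c$ are positive universal constants that may change between lines. The notation $\tilde O$ hides powers of $\log n$. We write $|\cdot|$ for the Euclidean norm and $Z^*=\inf Z$. "With high probability" (whp) means with probability at least $1-Cn^{-10}$. Suprema and selections of minimizers are assumed measurable.

## 2. Main Results

We make one assumption on the problem and none on $P$.

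**Assumption 1 (Bounded Cost of Finite Complexity).** We have $0\le h\le1$, and for every sample the set of cost vectors $H=\{(h(x;\xi_i))_{i\le n}:x\in\mathcal X\}$ is closed. For some $d\ge1$, every probability measure $Q$ and every $\epsilon\in(0,1]$, the class $\{h(x;\cdot)\}$ is covered by $(e/\epsilon)^d$ balls of radius $\epsilon$ in $L_2(Q)$.

The covering condition holds for finite $\mathcal X$, for bounded linear costs over any subset of $\mathbb R^D$, and for Lipschitz costs over bounded subsets of $\mathbb R^D$. It also holds for VC-subgraph classes, such as linear threshold policies (van der Vaart and Wellner 1996, Theorem 2.6.7). Since $x$ may be a policy and $\xi$ may contain covariates, constrained and contextual end-to-end training are included.

Throughout, $n\ge3$ and $L=d\log n$. A *mixed decision* is a finitely supported distribution $q$ on $\mathcal X$, with cost $h(q;\xi)=\sum_xq(x)h(x;\xi)$. For linear costs over a convex set, it is equivalent to an ordinary decision.

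**Definition 1 (Robustified SAA).** Fix $\tau\in[1/n,1/2]$ and $\gamma\in[1/n,1]$. Independently of the data, draw i.i.d. weights $w_i=1+s_i\varepsilon_i$. Here $\varepsilon_i$ is standard logistic, and the independent scale $s_i$ equals $1$ with probability $\tau^2$ and $\tau$ otherwise. Let

$$\hat q\in\arg\min_q\ \sum_{i=1}^n\Big[w_i\,h(q;\xi_i)+\frac\gamma2\,h(q;\xi_i)^2\Big].\tag{1}$$

The weights have mean one and variance of order $\tau^2$. Since $\frac\gamma2h^2=\max_v\{vh-v^2/(2\gamma)\}$, the quadratic term lets an adversary reweight the sample at a $\chi^2$ penalty (compare Lam 2016, Duchi and Namkoong 2019). The effective $\chi^2$ radius is at most $\rho/n$, where $\rho=n\gamma^2$.

Completing the square shows that the cost vector $f=(h(\hat q;\xi_i))_{i\le n}$ is the Euclidean projection of $-w/\gamma$ onto $\operatorname{conv}H$. Let $\Pi$ be the Jacobian of this projection, which exists almost surely, and put $k=\operatorname{Tr}\Pi$.

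If $\operatorname{conv}H$ is a polytope, **$k$ is the dimension of the smallest face containing $f$**. In a discrete problem, it is the affine dimension of the cost vectors tied for optimality under the adversary's weights $w_i+\gamma f_i$. On a curved boundary, $k$ can be fractional.

**Definition 2 (Face-OIC).**

$$\hat A=\hat Z_n(\hat q)+\hat A_c,\qquad \hat A_c=\frac{k}{n\gamma}.$$

The first theorem concerns ordinary, unweighted SAA with any tie-breaking rule. Its remainder improves when nearly optimal decisions have similar costs. For a sufficiently large universal constant $C_0$, put

$$\mathcal X_0=\{x:Z(x)\le Z^*+C_0\sqrt{L/n}\}.$$

Let $b\in[1/n,1]$ bound $|h(x;\xi)-h(y;\xi)|$ for all $x,y\in\mathcal X_0$ and all $\xi$. The value $b=1$ always works, and the procedure does not use $b$.

**Theorem 1 (Bias Characterization).** *Suppose Assumption 1 holds and $\sqrt{L/n}\le\delta\le1/2$. Take $\tau=\delta/L$ and $\gamma=\delta/\sqrt{nL}$, and put*

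$$e_n=\delta\,\omega_n+\frac{b\,L^7}{\delta^3n}.$$

*Then, for every $P$,*

$$\Big|\,\omega_n-\frac{\mathbb Ek}{n\gamma}\Big|\le Ce_n,\qquad|\mathbb E\hat A-A|\le Ce_n,\qquad \mathbb E|Z(\hat q)-Z(\hat x)|\le Ce_n .$$

Thus one solve of (1) evaluates SAA, and returns a decision with nearly the same true cost.

The next two theorems allow any $\tau$ and $\gamma$ in Definition 1, including values at which robustification materially changes the decision. Put

$$\kappa=L+\frac{\rho}{\tau^2},\qquad r_n=\frac{\kappa L^{5/2}}{\tau^3n}.$$

For fixed $d$, $\tau$ and $\rho$, we have $r_n=\tilde O(1/n)$.

**Theorem 2 (Statistical Properties of Face-OIC).** *Under Assumption 1, for every $P$ and every rule for selecting $\hat q$:*

1. $|\mathbb E\hat A-\mathbb EZ(\hat q)|\le Cr_n/\tau$.
2. $\mathbb E\hat A_c^2\le \dfrac{C\kappa}{n\gamma}\,\mathbb E\hat A_c+Cn^{-8}$.

Let $\hat q_{-i}$ be any minimizer of (1) with its $i$th summand deleted, and let $\hat A_{\rm loo}=\frac1n\sum_ih(\hat q_{-i};\xi_i)$.

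**Theorem 3 (Equivalence with LOOCV).** *Under Assumption 1, for every fixed dataset,*

$$\big|\mathbb E_w[\hat A-\hat A_{\rm loo}]\big|\le Cr_n .$$

We outline the argument here and give complete proofs in the appendices. Deleting observation $i$ amounts to moving its weight to approximately zero. Along the way, its cost changes at rate $\Pi_{ii}/\gamma$. The mean LOOCV correction is therefore a weighted trace $\frac1{n\gamma}\mathbb E\sum_im(w_i)\Pi_{ii}$, where $m$ has mean close to one.

The difficulty is to replace $m(w_i)$ by its mean, because the same weights determine the face. Two lemmas make this possible. They concern the weights alone, with $H$ fixed.

**Lemma 1 (Faces Are Small).** *With high probability, $k\le C\kappa$.*

**Lemma 2 (Leverage Is Spread Out).** *Let $H\subset[0,1]^n$ be finite, with $\log|H|\le CL$ and $\ell_\infty$-diameter at most $b\in[1/n,1]$. Then*

$$\mathbb E_w\Big(\sum_i\Pi_{ii}^2\Big)^{1/2}\le C\gamma b\sqrt\kappa\,L^2/\tau .$$

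The expected sum of the leverages $\Pi_{ii}$ can be of order $\gamma\sqrt n$. Lemma 2 shows that their expected Euclidean norm is only $\tilde O(\gamma)$, as if they were all equal. No incoherence of the polytope is assumed. By Lemma 1, few faces can occur, so a union bound then shows that the $m(w_i)$ average out.

### 2.1. Unpacking Face-OIC

Since $\partial f/\partial w=-\Pi/\gamma$,

$$\hat A_c=-\frac1n\sum_{i=1}^n\frac{\partial\,h(\hat q;\xi_i)}{\partial w_i}.$$

So the correction is ILW's sum of self-influences, evaluated for (1). For that problem it exists whatever the cost.

**Example 1 (Linear Programs).** Let $h=\xi^\top x$ on the polytope $\{x\ge0:Gx=g\}$, and suppose the observations span $\mathbb R^D$. Then (1) is a convex quadratic program. If its solution has support $S$, then almost surely

$$\hat A_c=\frac{|S|-\operatorname{rank}G_S}{n\gamma}.$$

No Hessian, covariance or density is estimated.

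**Example 2 (Smooth Problems).** Suppose that, near the given $w$, problem (1) is solved by a single interior decision that depends smoothly on $w$. Write $h_i=h(\cdot;\xi_i)$. Differentiating the first-order condition gives

$$\hat A_c=\tfrac1n\operatorname{Tr}\big[(\hat I+\gamma\hat J)^{-1}\hat J\big],\qquad\hat I=\tfrac1n\textstyle\sum_i(w_i+\gamma h_i)\nabla^2h_i,\quad\hat J=\tfrac1n\sum_i\nabla h_i\nabla h_i^\top,$$

whenever the inverse exists. As $\tau,\gamma\to0$, this becomes the OIC correction for SAA.

## 3. Consequences and Sharpness

**Corollary 1 (One Tuning for All Regimes).** *Fix a problem satisfying Assumption 1, and take $\delta=(\log n)^{-2}$ in Theorem 1.*

1. *Uniformly over $P$,*
$$\mathbb E\hat A-A=o(\omega_n)+\tilde O(1/n),\qquad\mathbb E\hat A_c^2=\tilde O\big((\omega_n+1/n)/\sqrt n\big).$$
2. *Suppose that, for some minimizer $x^*$ and constants $M,\alpha>0$, every $x$ satisfies*
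$$\sup_\xi|h(x;\xi)-h(x^*;\xi)|\le M(Z(x)-Z^*)^\alpha .$$
*Then $\mathbb E\hat A-A=o(\omega_n)+o(1/n)$. If $\alpha=1/2$, then $\mathbb E\hat A-A=o(1/n)$.*

Part 1 removes the leading bias whenever $\omega_n$ is polynomially larger than $1/n$, and the user need not know its order. The root mean square of the correction is always $\tilde O(n^{-1/2})$. It is $o(n^{-1/2})$ whenever $\omega_n$ is polynomially smaller than $n^{-1/2}$.

Part 2 covers Lipschitz costs with any polynomial growth around a unique minimizer. Kinks, singular Hessians and failures of strict complementarity are allowed.

**Proposition 1 (Sharpness).**

1. *The order $1/n$ in Theorems 2(1) and 3 cannot be improved by any estimator that is the same for all tie-breaking rules.*
2. *Random weights are needed. If all $w_i=1$, there are two-action problems with $\omega_n\le1/n$ and $\mathbb E\hat A_c\ge c/(n\gamma)$.*

## 4. Comparison with Existing Methods

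### 4.1. Explicit Bias Formulas

The criteria of Akaike (1974), Takeuchi (1976) and ILW rest on a quadratic expansion at a regular optimum. ILW also treat linear programs by entropic smoothing, for a fixed distribution with a unique optimal vertex. With bounded data the curse is then exponentially small. Theorem 1 is uniform in $P$, so it includes the near ties at which the curse has order $n^{-1/2}$. Yang and Yuan (2026) show how widely regret rates vary with the geometry of linear problems, but their subject is regret rather than its estimation.

The closest ideas come from Gaussian models. Stein (1981) expresses optimism as a divergence. Meyer and Woodroofe (2000) and Tibshirani and Taylor (2012) identify the divergence of a polyhedral projection with a face dimension, a fact we use. Gupta and Rusmevichientong (2021) apply Stein corrections to regularized linear optimization. Ito, Yabe and Fujimaki (2018) and Gupta, Huang and Rusmevichientong (2024) correct linear objectives by perturbing and re-solving.

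These works rely on linear or quadratic structure and on exactly or approximately Gaussian estimates. Here the cost is arbitrary, and the smooth randomness is supplied by the weights. The new step is to show that the divergence in these artificial weights measures the bias caused by the real data.

### 4.2. Cross-Validation and Its Approximations

Stone (1977) and ILW prove equivalence with LOOCV under smoothness. Watanabe (2010) proves it for Bayesian prediction in singular analytic models. Approximate leave-one-out methods handle nonsmooth convex penalties in regression models; see Bellec (2026) for recent results. Theorem 3 needs no analyticity, convexity or model for the data.

Random weighting goes back to Rubin (1981). Our passage from (1) to SAA is related to the stability of near-minimizers studied by Caponnetto and Rakhlin (2006). We need a bound proportional to $\omega_n$, which we derive from the monotonicity of expected optimal values (Mak, Morton and Wood 1999).

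### 4.3. Scope and Limitations

The results concern decisions trained on the cost used to evaluate them. They do not cover general estimate-then-optimize procedures.

The powers of $d$ and $\log n$ are not optimized, and the bounds are uninformative when $d$ is comparable to $n$. For ordinary SAA, the best worst-case rate given by Theorem 1 is $\tilde O(n^{-5/8})$, at $\delta=n^{-1/8}$. We do not claim that this rate is optimal.

Problem (1) is a convex program for linear costs over convex sets. In general it ranges over a convex hull and may require column generation. A fraction of order $\tau^2$ of the weights is negative, so (1) can be harder than SAA even for nonlinear convex costs.

# Appendices

## EC.1. Preliminaries

In EC.1 and EC.2, only the weights are random.

**Weights.** Let $\pi$ and $F$ be the density and distribution function of $w_i$, and put $\zeta_i=\pi'(w_i)/\pi(w_i)$. The logistic density $\ell$ satisfies $|\ell'|,|\ell''|\le\ell\le e^{-|t|}$ and $\ell(2)>1/10$. Its mass above $t\ge0$ is at most $2\ell(t)$. These facts give three properties.

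**(W1)** The $\zeta_i$ are independent and centered, $|\zeta_i|\le1/\tau$, and $(\log\pi)''\ge-2/\tau^2$.

**(W2)** We have $F\le2\pi$ on $(-\infty,1]$, $1-F\le2\pi$ on $[1,\infty)$, and $\pi\ge\tau^2/10$ on $[-1,1]$.

**(W3)** For integers $p\ge2$, $\mathbb E|w_i-1|^p\le4\tau^2p!$. By Bernstein's inequality, for fixed $u$ and with probability at least $1-2e^{-t}$,

$$|\langle w-\mathbf 1,u\rangle|\le C(\tau\sqrt t\,|u|+t\|u\|_\infty).$$

Also, $\|w\|_\infty\le C\log n$ whp.

**Projections.** Call a compact set $H\subset[0,1]^n$ *admissible* if it has $\ell_\infty$-diameter at most $b\in[1/n,1]$ and a Euclidean $n^{-20}$-net $H'\subset H$ with $\log|H'|\le CL$. By Assumption 1 for the empirical measure, every closed set of cost vectors has such a net.

Let $f(w)$ minimize $\langle w,f\rangle+\frac\gamma2|f|^2$ over $\operatorname{conv}H$. A projection onto a convex set is the 1-Lipschitz gradient of a convex function. Hence $-f$ is monotone and Lipschitz. Almost everywhere, $Df=-\Pi/\gamma$ with $\Pi$ symmetric and $0\preceq\Pi\preceq I$.

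Suppose $H$ is finite. Then $\mathbb R^n$ is partitioned into finitely many cells, each the sum of the relative interior of a face and its normal cone. Inside a cell, the projection coincides with projection onto the affine hull of that face. So almost everywhere, $\Pi$ is the orthogonal projector onto the direction space of the face, and $\Pi(w+\gamma f)=0$.

For any admissible $H$, fix $f^\circ\in H$. A linear function has the same maximum over $H$ and $\operatorname{conv}H$. Hoeffding's inequality on $H'$ therefore gives

$$\max_{g\in\operatorname{conv}H}\langle\zeta,g-f^\circ\rangle\le Cb\sqrt{nL}/\tau,\tag{2}$$

both whp and in expectation. Integration by parts yields

$$\mathbb Ek=-\gamma\,\mathbb E\operatorname{div}f=\gamma\,\mathbb E\langle\zeta,f\rangle\le C\gamma b\sqrt{nL}/\tau.\tag{3}$$

**Passing to the net.** Let $f'$ be the solution for $H'$. The objective is $\gamma$-strongly convex, and it is $(|w|+\gamma\sqrt n)$-Lipschitz on $[0,1]^n$. Every point of $\operatorname{conv}H$ is within $n^{-20}$ of $\operatorname{conv}H'$. Thus $\frac\gamma2|f-f'|^2\le(|w|+\gamma\sqrt n)n^{-20}$, and

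$$\mathbb E|f-f'|\le Cn^{-9}.\tag{4}$$

The same bound holds if one weight is fixed in $[-1,0]$ or one summand is deleted.

**Deleting an observation.** Write $w^{i,a}$ for $w$ with its $i$th entry replaced by $a$. Suppose $g\in\operatorname{conv}H$ minimizes the objective without summand $i$. When $w_i=-\gamma g_i$, the vector $g$ also minimizes that summand. Hence $g=f(w^{i,-\gamma g_i})$. Since $f_i$ is nonincreasing in $w_i$,

$$f_i(w^{i,0})\le g_i\le f_i(w^{i,-\gamma}).\tag{5}$$

## EC.2. Proofs of Lemmas 1 and 2 and Theorem 3

### Proof of Lemma 1

We prove the lemma for every admissible $H$. The change of variables is in the spirit of the Wills functional (Vitale 1996).

Put $g=f-f^\circ$ and $T(w)=w-\gamma g(w)$. Since $-f$ is monotone, the Lipschitz map $T$ is injective. Its Jacobian determinant is $\det(I+\Pi)\ge2^k$, because $1+s\ge2^s$ on $[0,1]$. The area formula gives

$$\mathbb E\Big[2^k\prod_i\frac{\pi(w_i-\gamma g_i)}{\pi(w_i)}\Big]\le1 .$$

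By (W1), the logarithm of the product is at least $-\gamma\langle\zeta,g\rangle-\rho/\tau^2$. Markov's inequality and (2) show that, whp,

$$k\log2\le C\sqrt{\rho L}/\tau+\rho/\tau^2+10\log n\le C\kappa.\qquad\square$$

When $\log|H|\le CL$, the event $k\le C\kappa$ has two consequences.

**(F1)** The matrix $\Pi$ belongs to a deterministic family of at most $e^{C\kappa L}$ projectors. Indeed, $k+1$ points of $H$ determine it.

**(F2)** The vector $f$ lies within $Cn^{-7}$ of a deterministic set $\mathcal N\subset\operatorname{conv}H$ with $\log|\mathcal N|\le C\kappa L$. Indeed, by Carathéodory's theorem $f$ is a convex combination of $k+1\le n+1$ points of $H$. Round its coefficients to multiples of $n^{-9}$ that sum to one.

### Proof of Lemma 2

Fix an integer $s\in[1,n]$, and let $T_s$ be the sum of the $s$ largest $\Pi_{ii}$. We construct a vector field of small norm whose divergence controls $T_s$.

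**Step 1: Constructing the field.** Put $r=sb^2$ and

$$\Psi(y)=\log\sum_{g\in H}e^{\langle y,g\rangle}+\frac r2|y|^2 .$$

Let $p_y$ be the distribution on $H$ proportional to $e^{\langle y,g\rangle}$, with mean $\mu_y$ and covariance $\Sigma_y$. Then $\nabla\Psi=\mu_y+ry$ and $\nabla^2\Psi=\Sigma_y+rI$. So $\nabla\Psi$ has a smooth, $1/r$-Lipschitz inverse $Y:\mathbb R^n\to\mathbb R^n$.

For $z\in\operatorname{conv}H$ and $y=Y(z)$,

$$r|y|^2=\langle y,z-\mu_y\rangle\le\log\sum_{g\in H}e^{\langle y,g\rangle}-\langle y,\mu_y\rangle\le\log|H|.\tag{6}$$

The last step holds because the preceding expression is the entropy of $p_y$.

**Step 2: Bounding its derivative from below.** Let $M=DY=(\Sigma_y+rI)^{-1}$. Take any set $B$ of $s$ coordinates, and let $v_B$ denote $v$ with the other coordinates set to zero. The $B\times B$ block of $\Sigma_y$ has trace at most $sb^2=r$. Thus $u^\top M^{-1}u\le2r|u|^2$ for $u$ supported on $B$. Choosing $u=v_B/(2r)$ below gives

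$$v^\top Mv=\max_u\{2\langle u,v\rangle-u^\top M^{-1}u\}\ge|v_B|^2/(2r).$$

This holds for all such $B$ simultaneously. Since $\Pi\succeq0$, we conclude that $T_s\le2r\operatorname{Tr}(M\Pi)$.

**Step 3: Integrating by parts.** The map $w\mapsto Y(f(w))$ is bounded and Lipschitz, with divergence $-\operatorname{Tr}(M\Pi)/\gamma$. Therefore

$$\mathbb ET_s\le2r\gamma\,\mathbb E\langle\zeta,Y(f)\rangle .$$

By (W1), (6) and the sub-Gaussian maximal inequality,

$$\mathbb E\max_{z\in\mathcal N}|\langle\zeta,Y(z)\rangle|\le C\tau^{-1}\sqrt{\kappa L}\,\sqrt{L/r}.$$

Replacing $f$ by a point of $\mathcal N$ costs at most $C\sqrt n\,n^{-7}/(\tau r)$. Failure of (F2) contributes at most $Cn^{-10}\tau^{-1}\sqrt{nL/r}$. Both are absorbed in the last display, since $r\ge n^{-2}$. Hence

$$\mathbb ET_s\le C\gamma b\sqrt{s\kappa}\,L/\tau .$$

**Step 4: Summing over scales.** Order the leverages decreasingly. Those with rank in $[2^j,2^{j+1})$ are each at most $2^{-j}T_{2^j}$. Therefore

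$$\Big(\sum_i\Pi_{ii}^2\Big)^{1/2}\le\sum_{0\le j\le\log_2n}2^{-j/2}T_{2^j}.$$

Take expectations and use $\log n\le L$. $\square$

### Proof of Theorem 3

We show that, for every admissible $H$ and $a\in\{0,-\gamma\}$,

$$\Big|\frac1n\sum_i\mathbb Ef_i(w^{i,a})-\frac1n\sum_i\mathbb Ef_i(w)-\frac{\mathbb Ek}{n\gamma}\Big|\le Cb\,r_n.\tag{7}$$

Together with (5), the case $b=1$ proves the theorem.

By (3), $\mathbb Ek/\gamma=\mathbb E\langle\zeta,f\rangle$. So by (4), replacing $H$ with $H'$ changes the left side of (7) by at most $Cn^{-8}$. We may therefore assume $\log|H|\le CL$.

Define $m_a(t)=(\mathbf 1\{t>a\}-F(t))/\pi(t)$. For Lipschitz $u:\mathbb R\to\mathbb R$, Fubini's theorem gives

$$\mathbb Eu(w_i)-u(a)=\mathbb E[m_a(w_i)u'(w_i)].$$

Taking $u(t)=t$ shows that $\phi=m_a-(1-a)$ is centered. By (W2), $|\phi|\le C/\tau^2$. Taking $u(t)=f_i(w^{i,t})$ and summing over $i$ gives

$$\sum_i\mathbb E[f_i(w^{i,a})-f_i(w)]=\frac{1-a}\gamma\,\mathbb Ek+\frac1\gamma\,\mathbb E\sum_i\phi(w_i)\Pi_{ii}.\tag{8}$$

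Apply Hoeffding's inequality to each projector in (F1), and take a union bound. Whp,

$$\Big|\sum_i\phi(w_i)\Pi_{ii}\Big|\le\frac{C\sqrt{\kappa L}}{\tau^2}\Big(\sum_i\Pi_{ii}^2\Big)^{1/2}.$$

The left side never exceeds $Cn/\tau^2$, so the exceptional event is negligible. By Lemma 2, the last term of (8) is at most $Cb\kappa L^{5/2}/\tau^3$ in absolute value. Finally, (3) gives $|a|\,\mathbb Ek/\gamma\le\mathbb Ek\le Cb\kappa$. Dividing (8) by $n$ proves (7). $\square$

## EC.3. Proof of Theorem 2

Part 2 follows from Lemma 1 and $0\le\hat A_c\le1/\gamma\le n$.

For Part 1, take $N=n+1$ observations and weights, with the same $\tau$ and $\gamma$. Let $\hat A^{(N)}$ be their Face-OIC. Their LOOCV, computed with the given selection rule, has mean $\mathbb EZ(\hat q)$. By Theorem 3, it suffices to prove

$$|\mathbb E\hat A^{(N)}-\mathbb E\hat A|\le Cr_n/\tau.$$

Let $f$ be the solution on $N$ observations, and let $f^{-j}$ be the solution with observation $j$ deleted. Put $v=\mathbf 1+\zeta$. By (3) and exchangeability, for $i\ne j$ we have $\mathbb E\hat A^{(N)}=\mathbb E[v_if_i]$ and $\mathbb E\hat A=\mathbb E[v_if_i^{-j}]$. Hence

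$$\mathbb E\hat A^{(N)}-\mathbb E\hat A=\frac1{nN}\sum_j\mathbb E\sum_{i\ne j}v_i(f_i-f_i^{-j}).\tag{9}$$

Condition on the data. By (4), we may again assume $\log|H|\le CL$.

As shown before (5), $f^{-j}$ agrees outside coordinate $j$ with $f(w^{j,a})$, for some $a\in[-\gamma,0]$ that does not depend on $w_j$. Integrate the derivative in the $j$th weight from $a$ to $w_j$. By (W2), a point $t$ lies between $a$ and $w_j$ with probability at most $C\pi(t)/\tau^2$. Thus

$$\Big|\mathbb E_w\sum_{i\ne j}v_i(f_i-f_i^{-j})\Big|\le\frac C{\gamma\tau^2}\,\mathbb E_w\Big|\sum_{i\ne j}v_i\Pi_{ij}\Big|\le\frac C{\gamma\tau^2}\,\mathbb E_w\Big[|(\Pi v)_j|+\frac{\Pi_{jj}}\tau\Big].$$

Summing over $j$ bounds the absolute value of (9) by

$$\frac C{n^2\gamma\tau^2}\,\mathbb E\big[\sqrt N\,|\Pi v|+k/\tau\big].\tag{10}$$

Since $\Pi w=-\gamma\Pi f$, we have $\Pi v=\Pi(\mathbf 1-w+\zeta)-\gamma\Pi f$. Fix an orthonormal basis for the range of each projector in (F1). By (W1), (W3) and a union bound, whp every basis vector has inner product at most $C\kappa L/\tau$ in absolute value with $\mathbf 1-w+\zeta$.

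Also, $\gamma|f|\le C\kappa$. Since $k$ is an integer and $\Pi=0$ when $k=0$, it follows that whp $|\Pi v|\le Ck\,\kappa L/\tau$. The exceptional event is negligible because $|v|\le2\sqrt N/\tau$.

By (3), expression (10) is therefore at most $C\kappa L^{3/2}/(\tau^4n)\le Cr_n/\tau$. $\square$

## EC.4. Proof of Theorem 1

We use the following standard consequence of Talagrand's (1996) inequality and Giné and Guillou (2001, Proposition 2.1). Let $\mathcal G$ be a class of functions bounded by $b$, with $\mathbb Eg^2\le\sigma^2\le b^2$. Suppose its $L_2(Q)$ covering numbers at radius $b\epsilon$ are at most $(a/\epsilon)^\nu$ for all $Q$ and $\epsilon\le1$, where $a\ge e$ and $\nu\ge1$. Then, with probability at least $1-e^{-t}$,

$$\sup_{g\in\mathcal G}\Big|\sum_i(g(\xi_i)-\mathbb Eg)\Big|\le C(\sigma\sqrt{nt'}+bt'),\qquad t'=t+\nu\log(ab/\sigma).\tag{11}$$

For $x,y\in\mathcal X$, write $u=h(y;\cdot)-h(x;\cdot)$, $u_i=u(\xi_i)$ and $\sigma^2=\mathbb E_Pu^2$.

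**Lemma 3.** *Suppose that costs within $\mathcal X'\subset\mathcal X$ differ pointwise by at most $b\in[1/n,1]$. Then, whp, for all $x,y\in\mathcal X'$:*

$$\Big|\sum_i(u_i-\mathbb E_Pu)\Big|\le C(\sigma\sqrt{nL}+bL),$$

$$\Big(\sum_iu_i^2\Big)^{1/2}\le C(\sigma\sqrt n+b\sqrt L),$$

$$\Big|\sum_i(w_i-1)u_i\Big|\le C(\tau\sigma\sqrt{nL}+bL).$$

*Proof.* Apply (11) to the classes $\{u\}$ and $\{u^2/b\}$, with $\nu=2d$ and $a=Cn$, at each dyadic level of $\sigma$ between $b/n$ and $b$. A union bound gives the first two inequalities. For the third, condition on the data and apply (W3) to the differences of an $n^{-20}$-net, with $t=CL$. Then use the second inequality. $\square$

Put $\lambda=\delta\sqrt{n/L}$. The tuning gives

$$\lambda=\gamma n=\tau\sqrt{nL}\ge1,\qquad\kappa=2L,\qquad r_n\le2L^7/(\delta^3n).$$

Compute all the $\hat q_{-i}$ by one fixed rule applied to the remaining observations and weights.

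**Step 1: Supported decisions are nearly tied with SAA.** Let $y$ be in the support of $\hat q$. By first-order optimality, $y$ minimizes $\sum_j(w_j+\gamma f_j)h(\cdot;\xi_j)$ over $\mathcal X$. The analogous statement holds for $\hat q_{-i}$ with summand $i$ omitted. In either case, for every $x$,

$$\sum_ju_j\le\Big|\sum_j(w_j-1)u_j\Big|+\gamma\sqrt n\Big(\sum_ju_j^2\Big)^{1/2}+\|w\|_\infty\max_j|u_j|.\tag{12}$$

First apply Lemma 3 to all of $\mathcal X$, with bound $1$. Together with (12), it gives $Z(y)-Z(x)\le C\sqrt{L/n}$ for every $x$. The same bound holds with $\hat x$ in place of $y$. So, for $C_0$ large enough, whp $\hat x$ and all these supports lie in $\mathcal X_0$.

Next apply Lemma 3 to $\mathcal X_0$, and take $x=\hat x$. On an event $\mathcal E$ of high probability, all the inclusions above hold, and every such $y$ satisfies

$$0\le\sum_{j\le n}u_j\le C_1(\lambda\sigma+bL),\qquad n|Z(y)-Z(\hat x)|\le C_1(\sigma\sqrt{nL}+bL),\tag{13}$$

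for a universal constant $C_1$.

**Step 2: Near ties are close on average.** Draw $y$ from $\hat q$, or from $\hat q_{-n}$, and keep $x=\hat x$. We claim that

$$\mathbb E[\sigma\mathbf 1_{\mathcal E}]\le C(\lambda\omega_n+bL/\lambda).\tag{14}$$

Add $m=\lceil\lambda^2\rceil\le2\lambda^2$ fresh observations. Let $G\ge0$ be the gain from re-optimizing:

$$G=\sum_{j\le n+m}h(\hat x;\xi_j)-\min_{x'}\sum_{j\le n+m}h(x';\xi_j).$$

The expected optimal value $V_n=\mathbb E\min\hat Z_n$ is nondecreasing in $n$. This holds because $\hat Z_{n+1}$ is the average of its leave-one-out versions. Therefore

$$\mathbb EG=nV_n+mA-(n+m)V_{n+m}\le m\,\omega_n.\tag{15}$$

For a lower bound, condition on the original data, the weights and $y$. Suppose that $\mathcal E$ holds and that $\lambda\sigma\ge C_2bL$, where $C_2$ is a large constant. Since $\sigma\le b$, this forces $\lambda\ge C_2$, and so $\sqrt{L/n}\le1/C_2$.

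Put $U=-\sum_{n<j\le n+m}u(\xi_j)$. From (13),

$$\sum_{j\le n}u_j\le2C_1\lambda\sigma,\qquad|\mathbb E_Pu|\le2C_1\sigma\sqrt{L/n}\le\sigma/2,\qquad|\mathbb EU|\le4C_1\lambda\sigma.$$

Thus $U$ has standard deviation at least $\lambda\sigma/2$. By the Berry–Esseen theorem, with $\Phi$ the standard normal distribution function,

$$\mathbb P(U-\mathbb EU\ge7C_1\lambda\sigma)\ge1-\Phi(14C_1)-\frac{Cb}{\lambda\sigma}\ge c,$$

provided $C_2$ is large enough. On this event, $G\ge U-\sum_{j\le n}u_j\ge C_1\lambda\sigma$. Comparing with (15) gives

$$\lambda\,\mathbb E\big[\sigma\mathbf 1_{\mathcal E}\mathbf 1\{\lambda\sigma\ge C_2bL\}\big]\le C\lambda^2\omega_n,$$

which proves (14).

Insert (14) into (13) and average over $y$. For $q=\hat q$ and for $q=\hat q_{-n}$,

$$\mathbb E|Z(q)-Z(\hat x)|+\mathbb E|\hat Z_n(q)-\hat Z_n(\hat x)|\le C\Big(\delta\omega_n+\frac{bL^2}{\delta n}\Big)\le Ce_n.\tag{16}$$

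This contains the third assertion of the theorem.

**Step 3: Localizing Theorem 3.** Let $H_0$ be the closure of the cost vectors of $\mathcal X_0$. It is admissible with diameter bound $b$. Let $f^0$ and $k^0$ be its solution and trace.

On $\mathcal E$ we have $f=f^0$. Two Lipschitz maps have equal derivatives almost everywhere on the set where they agree, so $k=k^0$ almost surely on $\mathcal E$. On the same event, each $\hat q_{-i}$ also solves the deleted problem over $\operatorname{conv}H_0$. Hence (5) holds with $f^0$.

Apply (7) to $H_0$. All quantities involved are at most $2n$, so the complement of $\mathcal E$ contributes $O(n^{-9})$. We obtain

$$|\mathbb E\hat A-\mathbb E\hat A_{\rm loo}|\le Cb\,r_n\le Ce_n .$$

By independence, $\mathbb E\hat A_{\rm loo}=\mathbb EZ(\hat q_{-n})$. So (16) gives $|\mathbb E\hat A-A|\le Ce_n$.

Finally, $\mathbb Ek/(n\gamma)=\mathbb E\hat A-\mathbb E\hat Z_n(\hat q)$. One more use of (16) shows that this is within $Ce_n$ of $A-\mathbb E\hat Z_n(\hat x)=\omega_n$. $\square$

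## EC.5. Proofs in Section 3

*Proof of Corollary 1.* The bias bound in Part 1 is Theorem 1 with $b=1$. That theorem also gives $\mathbb E\hat A_c\le C\omega_n+\tilde O(1/n)$. The second-moment bound then follows from Theorem 2(2).

In Part 2, we may take $b=O(n^{-1}+(L/n)^{\alpha/2})$. The additive term of $e_n$ is then $o(1/n)$.

For $\alpha=1/2$, put $D=(Z-\hat Z_n)(\hat x)-(Z-\hat Z_n)(x^*)$. Then $\mathbb ED=\omega_n$ and $Z(\hat x)-Z^*\le D$. For the pair $(x^*,\hat x)$, the growth condition gives $\sigma^2\le M^2D$. By Lemma 3, whp

$$D\le C(M\sqrt{DL/n}+L/n).$$

Hence $\omega_n=O(\log n/n)$, and $\delta\omega_n=o(1/n)$. $\square$

*Proof of Proposition 1.* For Part 1, take $h(0;\xi)=0$ and $h(1;\xi)=\xi$, where $\xi$ is Bernoulli with mean $1/n$. With probability at least $1/4$, all observations are zero and both actions solve (1). Two rules that choose different actions on this event, and agree elsewhere, have expected true costs at least $1/(4n)$ apart. Any common estimator has bias at least $1/(8n)$ for one of them. Likewise, on the dataset $(1,0,\dots,0)$, the choice of $\hat q_{-1}$ changes $\hat A_{\rm loo}$ by $1/n$.

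For Part 2, take costs $(1\pm\xi)/2$, where $\xi$ equals $1$ or $-1$ with probability $1/n$ each and is zero otherwise. Then $\omega_n=\mathbb E|\sum_i\xi_i|/(2n)\le1/n$.

With probability at least $c$, the sample contains exactly one $1$ and one $-1$. With unit weights, the linear term of (1) is then constant over all mixtures, and the quadratic term selects the midpoint. Thus $k=1$ on this event, and $\mathbb E\hat A_c\ge c/(n\gamma)$. $\square$
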